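\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Adversarial Examples Persist Far Beyond Lazy Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{wang} showed that a two-layer ReLU network of width $m$ on $\R^d$ has adversarial examples if every neuron stays within $O(1/\sqrt m)$ of its Gaussian initialization. They asked how robustness depends on this distance. For networks with bounded activations and outputs, we show that the threshold is $\sqrt{d/2}$, a constant fraction of the length of a neuron. Below it, on any Gaussian-smoothed distribution, perturbations of size $O(\log m/\sqrt d)$ flip almost every prediction. Above it, robust networks exist for linearly separable data. The lower bound follows from a deterministic theorem: in a robust network of this kind, almost every neuron has vanished, become parallel to another neuron, or lost its correlation with its initial value.
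\end{abstract}

\section{Introduction}

Neural networks that are accurate on test data can usually be fooled by tiny changes to their input \citep{szegedy}. For networks with random weights this is well understood. A perturbation of relative size about $1/\sqrt d$, where $d$ is the input dimension, changes the prediction \citep{daniely,bubeck,bartlett,montanari}.

\citet{wang} carried this conclusion over to trained two-layer networks of width $m$, provided that each hidden weight vector moves by at most $C_0/\sqrt m$ for a constant $C_0$. Their argument is perturbative: such a network has essentially the input gradient that it was born with. The permitted movement is very small, since the vectors themselves have length $\sqrt d$, and it shrinks as the network grows. Their paper ends by asking what happens at larger distances. \emph{How much must training change a network before it can be robust?}

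There are two cheap ways to become robust. A network can raise its outputs to order $\sqrt d$ and drown out the random function that it started from. On some data it can also use large preactivations to switch its neurons off. We show that a network which does neither must be rebuilt almost entirely. Our contributions are the following.

\begin{itemize}
\item \emph{A deterministic criterion.} Suppose that a constant fraction of the neurons keep some correlation with their initial values and are not nearly parallel to any other neuron. If the activations are bounded and the outputs have size $B$, then most smoothed inputs have an adversarial example within distance $O(B\log m/\sqrt d)$. This is optimal up to the logarithm.
\item \emph{A sharp threshold.} The condition on the neurons holds whenever they move by at most $(1-\epsilon)\sqrt{d/2}$. This radius exceeds that of \citet{wang} by a factor of order $\sqrt{md}$, and it allows the hidden features to change by a constant fraction. At $(1+\epsilon)\sqrt{d/2}$ the conclusion is false.
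\item \emph{Robust networks are rare.} The robust networks with bounded activations and outputs have Gaussian measure at most $e^{-Mmd}$, for every constant $M$.
\end{itemize}

Section~\ref{sec:prelim} contains the setup and related work. The results are stated in Section~\ref{sec:main}, and their proofs are outlined in Section~\ref{sec:sketch}. Section~\ref{sec:tight} gives matching constructions, and Section~\ref{sec:conc} lists open questions. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $U_S$ consists of the columns of $U$ indexed by $S$. The Euclidean ball is $\cB_2(x,R)$, and $\cB_{2,\infty}(W_0,V)$ is the set of matrices each of whose columns is within $V$ of the corresponding column of $W_0$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Throughout, $z$ and $z'$ are independent $\cN(0,I_d)$ vectors. Logarithms are natural, and $o(1)$ refers to $d\to\infty$.

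\subsection{Problem Setup}

We study the networks
\[
f(x)=f(x;a,W)=\frac1{\sqrt m}\sum_{s=1}^m a_s\,\sigma(w_s^\top x),\qquad \sigma(p)=\max\{0,p\},
\]
with $a\in\{\pm1\}^m$ and $W=[w_1,\dots,w_m]\in\R^{d\times m}$. Trained output weights can be absorbed into $W$ by homogeneity. The Gaussian initialization $W_0=[w_{1,0},\dots,w_{m,0}]$ has independent $\cN(0,1)$ entries. For a distribution $\cD$ on $\R^d\times\{\pm1\}$, the robust error is
\[
L_R=\PP_{(x,y)\sim\cD}\big(yf(x')\le0\text{ for some }x'\in\cB_2(x,R)\big).
\]

\begin{definition}[Smoothed data]
$\cD$ is \emph{$\tau$-smoothed} if $x=\mu+\tau z/\sqrt d$, where the \emph{center} $\mu$ is any random vector with $\|\mu\|\le1$ that is independent of $z$. The labels are arbitrary.
\end{definition}

The two classes may be far apart, so smoothing does not rule out robust classifiers.

\begin{definition}[Moderate weights]
$W$ is \emph{$K$-moderate} for $\cD$ if $\|W\|_F^2\le K^2md$ and $\frac1m\sum_s\E(w_s^\top x)^2\le K^2$.
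\end{definition}

This says that the weights and preactivations are, on average, of the same order as at initialization.

\begin{definition}[Exposed neurons]
Let $\eta>0$. Neuron $s$ \emph{remembers} $W_0$ if $|\ip{w_s}{w_{s,0}}|\ge\eta d$. Neuron $t\ne s$ is a \emph{twin} of $s$ if $\dist(w_s,\R w_t)<\eta\sqrt d$. A neuron is \emph{$\eta$-exposed} if it remembers $W_0$ and has no twin.
\end{definition}

A neuron of length less than $\eta\sqrt d$ always has a twin. Our main theorem uses only one property of $W_0$. Let $N=\lceil d^{2/3}\rceil$.

\begin{definition}[Spread matrices]
$W_0$ is \emph{$K$-spread} if $\|W_0\|\le K\sqrt m$ and $\|W_{0,S}\|\le K\sqrt d$ whenever $|S|\le N$.
\end{definition}

At the widths considered below, the Gaussian initialization is $3$-spread with probability at least $1-e^{-\sqrt d}$ (Lemma~\ref{lem:init}).

\subsection{Related Work}

\paragraph{Adversarial Examples.}
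The results on random networks cited above have recently been extended to convolutional architectures \citep{mehalel}. For trained networks, the closest work is that of \citet{wang}. \citet{vardi} and \citet{frei} show that the implicit bias of gradient flow produces non-robust networks on nearly orthogonal data and clusters. \citet{melamed} and \citet{rabinovich} consider data in a subspace, where gradient descent leaves the weights unchanged in the remaining directions. We make no assumption on the algorithm, and no part of the initialization has to survive unchanged. Concentration of measure turns an error set of non-negligible probability into adversarial examples \citep{gilmer,ford}. We use this in our last step, and the main work is to show that errors exist nearby at all.

\paragraph{Over-parametrized Neural Networks.}
Lazy training was identified by \citet{chizat}. In convergence proofs such as that of \citet{du}, the quantity $C_0$ grows with the sample size, so even these networks can lie outside a ball with constant $C_0$. For quadratic targets, \citet{dohmatob} show that the initial function increases the mean squared gradient of a linearized network. Laws of robustness bound the Lipschitz constant of a network that fits noisy labels \citep{sellke,shmalo}. The second of these uses the fact that kinks on distinct hyperplanes cannot cancel, which is also the intuition behind twins. Lower bounds on gradients or Lipschitz constants do not by themselves show that a prediction changes. The formation of parallel neurons during training is known as condensation \citep{luo}.

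\paragraph{Techniques.}
We select neurons at random, as in the restricted invertibility theorem of \citet{bourgain}. That characters without short linear relations behave like independent variables is the basis of the theory of Sidon sets \citep{rudin}. Exploiting limited independence by a Taylor expansion of the characteristic function is familiar from derandomization \citep{kane}. \citet{eldan} use a dual construction for memorization: they perturb a random neuron by a high-frequency combination of the data points, whereas we perturb a random data point by a high-frequency combination of the neurons.

\section{Main Results}\label{sec:main}

Our main theorem involves no randomness in the weights.

\begin{theorem}[Main Result]\label{thm:main}
For all $K\ge3$ and $\eta,\gamma\in(0,1)$ there is a constant $C$ such that the following holds for $d\ge C$. Let $W_0$ be $K$-spread, and let $\cD$ be $\tau$-smoothed with $1/K\le\tau\le1$. Let $(a,W)$ be any network that satisfies these conditions:
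\begin{enumerate}
\item {\bf Width:} $d\log^5d\le m\le\exp(d^{1/4})$.
\item {\bf Activations:} $W$ is $K$-moderate for $\cD$.
\item {\bf Outputs:} $\E|f(x)|\le B$, where $1\le B\le\sqrt d/(C\log^{3/2}m)$.
\item {\bf Exposure:} at least $\eta m$ neurons are $\eta$-exposed.
\end{enumerate}
Put $R=CB\log m/\sqrt d$. Then, with probability at least $1-\gamma$ over $x$,
\[
\min_{\cB_2(x,R)}f\le-B\qquad\text{and}\qquad\max_{\cB_2(x,R)}f\ge B .
\]
In particular, $L_R\ge1-\gamma$.
\end{theorem}

Conditions 2 and 3 describe a network of ordinary scale. Condition 2 holds for every $\cD$ as soon as $\|W\|\le K\sqrt{m/2}$, that is, when the operator norm is within a constant factor of its initial value. Condition 3 holds with $B=2$ for any network whose squared test loss is no worse than that of the zero predictor.

Read in reverse, the theorem describes the robust networks of ordinary scale. All but an $\eta$ fraction of their neurons have a twin or have forgotten the initialization. Moreover, $W_0$ can be any spread matrix. If $W$ is itself spread, we may take $W_0=W$, and robustness then forces almost every neuron to have a twin.

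\paragraph{Distance from Initialization.}
Two random neurons start out nearly orthogonal. To become twins, one of them must turn by about $45^\circ$. This leads to our answer to the question of \citet{wang}.

\begin{corollary}\label{cor:radius}
Fix $K\ge3$ and $\epsilon,\gamma\in(0,1)$, and let $W_0$ be Gaussian. With probability at least $1-e^{-\sqrt d}$, Theorem~\ref{thm:main} holds with $C=C(K,\epsilon,\gamma)$, simultaneously for all $\cD$, $a$ and $W$, when Condition 4 is replaced by
\[
\|W-W_0\|_F\le(1-\epsilon)\sqrt{md/2}.
\]
This includes every $W\in\cB_{2,\infty}\big(W_0,(1-\epsilon)\sqrt{d/2}\big)$.
\end{corollary}

Since $\|W_0\|_F\approx\sqrt{md}$, moving the weights by $70\%$ of their norm is not enough. This applies to adversarial training and to any amount of data. The constant $1/\sqrt2$ is optimal in both norms (Proposition~\ref{prop:tight}). Within its own smaller ball, the theorem of \citet{wang} gives more than ours: it needs no smoothing, loses no logarithm, and uses the plain gradient.

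\paragraph{The Attack.}
Theorem~\ref{thm:main} is proved with an explicit perturbation. It resembles a gradient step in which $\sigma'$ is replaced by a fast sinusoid and each trained direction $w_t$ by the initial direction $w_{t,0}$.

\begin{theorem}[A single step]\label{thm:step}
For all $K\ge3$ and $\eta,\gamma\in(0,1)$ there is $c\in(0,1)$ such that the following holds for $d\ge1/c$. Let $W_0$ and $\cD$ be as in Theorem~\ref{thm:main}, assume Conditions 1, 2 and 4, and let $d^{-1/2}\le\nu\le c/\sqrt{\log m}$. There is a perturbation of the form
\[
\delta=\sum_{t\in A}\beta_t\,r_t\sin(\omega_t\,w_t^\top x)\,w_{t,0}+\text{Gaussian noise},
\]
where $A,\beta_t,\omega_t$ are fixed and the $r_t$ are independent random amplitudes, with two properties.
\begin{enumerate}
\item[(i)] For every center, $\E[\|\delta\|^2\mid\mu]\le2\nu^2$ and $\PP(\|\delta\|>2\nu\mid\mu)\le2m^{-20}$.
\item[(ii)] With probability at least $1-\gamma$ over $\mu$, for both $\varsigma\in\{\pm1\}$,
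\[
\varsigma\,\E\big[f(x+\varsigma\delta)-f(x+\nu\tau z'/\sqrt d)\,\big|\,\mu\big]\ \ge\ \frac{c\,\nu\sqrt d}{\log m}.
\]
\end{enumerate}
\end{theorem}

This is a statement about the mean output. We do not claim that the step alone succeeds on most inputs. If the attacker knows $\mu$, the rest of the proof of Theorem~\ref{thm:main} can be carried out in expected polynomial time, as explained after that proof.

\paragraph{Data without Noise.}
For arbitrary inputs, including training points, robustness forces large outputs nearby.

\begin{corollary}\label{cor:point}
Fix $K\ge3$ and $\eta,R\in(0,1)$. There is $C$ such that the following holds for all large $d$. Let $W_0$ be $K$-spread, and assume Conditions 1 and 4 and $\|W\|_F^2\le K^2md$. Let $x$ be any point with $\|x\|\le1$ and $\|W^\top x\|^2\le K^2m$. If $f$ does not change sign on $\cB_2(x,R)$, then
\[
\E\big|f\big(x+Rz/(3\sqrt d)\big)\big|\ge\frac{\sqrt d}{C\log^{3/2}m}.
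\]
\end{corollary}

\paragraph{The Measure of the Robust Networks.}
Results on random networks say that most weights are not robust. The exceptions are in fact super-exponentially rare in the number of parameters.

\begin{corollary}\label{cor:volume}
For all $K\ge3$, $\gamma\in(0,1)$ and $M>0$ there is $C$ such that the following holds for $d\ge C$, under Condition 1. Let $\cR$ be the set of $W$ for which Conditions 2 and 3 hold and $L_{CB\log m/\sqrt d}<1-\gamma$, for some $a$, some $B$ and some $\cD$ as in Theorem~\ref{thm:main}. Then $\cR$ has standard Gaussian outer measure at most $e^{-Mmd}$.
\end{corollary}

For example, consider a randomized training procedure whose output law has relative entropy at most $M'md$ with respect to the Gaussian. By the usual change of measure, it lands in $\cR$ with probability at most $(M'+1)/M$. A bounded number of bits per parameter does not suffice.

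\section{Proof Sketch}\label{sec:sketch}

Fix the center and write the network as a function of the noise:
\[
F(z)=\frac1{\sqrt m}\sum_s\alpha_s\,\sigma(v_s^\top z+b_s),\qquad v_s=\frac{w_s}{\|w_s\|}.
\]
Let $u_s=\pm w_{s,0}/\sqrt d$. We look for a step $\Delta$ of length about $\nu\sqrt d$ that moves $F$ by almost as much. Local linearity, on which the analysis of random networks rests, is not available. Each neuron has a Taylor remainder of order $\nu^2$, and after training these may add up to $\nu^2\sqrt m$.

We therefore compare $\Delta$ with Gaussian noise of the same size, and arrange that the two have almost the same remainders. For a set $A$ of exposed neurons, take
\begin{equation}\label{eq:attack}
\Delta=\beta\sum_{t\in A}a_t\,r_t\sin(\theta_t)\,u_t+\zeta,\qquad\theta_t=\omega(v_t^\top z+b_t).
\end{equation}
Here $\omega\asymp\sqrt{\log m}$ and $\beta^2\asymp\nu^2d\log m/m$. The amplitudes $r_t$ and the Gaussian vector $\zeta$ are chosen so that $\Delta$ would be exactly $\cN(0,\nu^2I_d)$ if the phases $\theta_t$ were independent and uniform. We show that
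\[
\E F(z+\Delta)-\E F(z+\nu z')=\underbrace{\E\ip{\nabla F(z+\nu z')}{\Delta}}_{\ge\,c\,\nu\sqrt d/\log m}\ +\underbrace{\text{remainder}}_{O(\nu d\log m/\sqrt m)}.
\]

\subsection{Selecting the neurons}
The trained directions may be strongly correlated. However, each $v_t$ correlates with its own $u_t$, and no unit vector correlates with many of the $u_s$. After subsampling at rate about $1/\log m$, the $u_t$ certify that any $O(\log m)$ of the remaining $v_t$ are linearly independent, with a constant margin (Lemma~\ref{lem:select}). This is where we need the neurons to remember $W_0$.

\subsection{Bounding the remainder}
Short integer combinations of the vectors $\omega v_t$ are now far apart, so any frequency $\xi\in\R^d$ resonates with essentially one of them (Lemma~\ref{lem:pack}). The empty combination reproduces Gaussian noise, and those with one term give the gradient. Every other combination carries a factor $\beta^2$ (Lemma~\ref{lem:char}). Integrating over frequencies bounds the remainder of \emph{every} ReLU unit, whatever its direction, by $O(\beta^2/\nu)$ (Lemma~\ref{lem:neuron}). The triangle inequality then suffices, and the neurons outside $A$ can be arbitrary.

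\subsection{Bounding the first-order term}
The sinusoid $\sin\theta_t$ has correlation of order $1/\omega$ with the jump of $\sigma'$ at neuron $t$ (Lemma~\ref{lem:kink}). It has negligible correlation with any neuron that points in another direction. This is where we need the absence of twins. Theorem~\ref{thm:step} follows.

Once the mean output has crossed zero, the attack succeeds with probability at least $m^{-5}$. By Gaussian concentration, most inputs lie within $O(\sqrt{\log m/d})$ of an input on which it can succeed. This gives Theorem~\ref{thm:main}.

\section{Tightness}\label{sec:tight}

\citet{wang} examined the tightness of their bounds experimentally. For ours, explicit constructions are available on the simplest kind of data.

\begin{proposition}\label{prop:tight}
Fix $\kappa,\epsilon,\gamma\in(0,1)$. Let $\cD$ be $\tau$-smoothed with $\tau\le1$, and suppose that $y\,e^\top\mu\ge\kappa$ almost surely for a unit vector $e$. Let $d^2\le m\le\exp(d^{1/4})$. There are constants $c,C>0$ such that, for large $d$, each of the following holds with probability at least $1-\gamma$ over uniform signs $a$ and Gaussian $W_0$.
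\begin{enumerate}
\item[(i)] Some $6$-moderate $W\in\cB_{2,\infty}\big(W_0,(1+\epsilon)\sqrt{d/2}\big)$ has $\E|f(x)|\le C$ and $L_{\kappa/4}\le e^{-cd}$.
\item[(ii)] Given $B\in[C,\sqrt d]$, some $6$-moderate $W\in\cB_{2,\infty}(W_0,B/\sqrt m)$ has $\E|f(x)|\le B$ and $L_{cB/\sqrt d}\le\gamma$.
\end{enumerate}
\end{proposition}

Part (i) and Corollary~\ref{cor:radius} give a phase transition. Among moderate networks with bounded outputs in $\cB_{2,\infty}(W_0,V)$, the best robust error at radius $\kappa/4$ drops from $1-o(1)$ to $o(1)$ at $V=\sqrt{d/2}$.

Part (ii) shows that the radius in Theorem~\ref{thm:main} is optimal up to the factor $\log m$, and that Condition 3 cannot be dropped. With outputs of order $\sqrt d$, robustness at a constant radius is already possible at $V=\sqrt{d/m}$. This is the scale of the transition that \citet{wang} observed on MNIST, at $V\approx25/\sqrt m$ for $\sqrt d=28$.

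Condition 2 cannot be dropped either. Suppose in addition that all centers satisfy $e'^\top\mu\ge1/2$ for a unit vector $e'$. Subtract $\frac12\sqrt d\,e'$ from every $w_{s,0}$. For a typical $x$ we then have $w_s^\top x\le-(\frac14-o(1))\sqrt d$ and $\|w_s\|\le2\sqrt d$ for all $s$, so every neuron is off throughout $\cB_2(x,1/10)$. Resetting two neurons of opposite signs to $\pm\sqrt m\,e$ makes $f$ equal to the linear separator on this ball. The Frobenius distance from $W_0$ is only $(\frac12+o(1))\sqrt{md}$.

\section{Conclusion}\label{sec:conc}

The vulnerability of a random two-layer network outlasts the lazy regime by a wide margin. While activations and outputs keep their usual scale, it remains until almost all neurons have vanished, merged or forgotten their starting points. This takes a relative displacement of $1/\sqrt2$.

Three questions remain open. The first is whether a similar theorem holds for deeper networks; our proof uses the fact that the network is a sum of ridge functions. The second is whether the factor $\log m$ can be removed. The third is whether a single step, computed without knowledge of the center, flips most predictions.

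\appendix
\section{Proof of theorems}

Implied constants depend only on the parameters fixed in the statement being proved, and $d$ is large in terms of them. We use the following standard facts.

\begin{itemize}
\item[(F1)] If $g$ is $1$-Lipschitz, then $\PP(\pm(g(z)-\E g(z))\ge t)\le e^{-t^2/2}$ for each sign. The norm of an $n_1\times n_2$ standard Gaussian matrix exceeds $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at most $e^{-t^2/2}$. For $0<r\le1$, $\PP(\chi^2_n\le rn)\le(re^{1-r})^{n/2}$.
\item[(F2)] For independent $d\times d$ matrices with $0\preceq X_t\preceq\ell I$, we have $\E\|\sum_tX_t\|\le2\|\sum_t\E X_t\|+\ell\log d$ \citep[Theorem 5.1.1]{tropp}.
\item[(F3)] Let $\cK\subset\R^n$ be compact and convex, let $g\sim\cN(0,I_n)$, and let $w(\cK)=\E\max_{u\in\cK}\ip gu$. Urysohn's inequality states that $\vol(\cK)\le(w(\cK)/\E\|g\|)^n\vol(\cB_2(0,1))$ \citep[Chapter 1]{pisier}. The unit ball has volume at most $(2\pi e/n)^{n/2}$, and $\E\|g\|\ge\sqrt{n-1}$. So for $n\ge4$ the Gaussian measure of $\cK$ is at most $(2w(\cK)/n)^n$.
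\end{itemize}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c$ be the constant of Theorem~\ref{thm:step} for the parameters $(2K,\eta,\gamma/4)$. Set
\[
\nu=\frac{(2+4/\gamma)B\log m}{c\sqrt d},\qquad\tilde\tau=\frac{\tau}{\sqrt{1+\nu^2}},\qquad\tilde x=\mu+\frac{\tilde\tau z}{\sqrt d}.
\]
For large $C$, Condition 3 gives $\log m/\sqrt d\le\nu\le c/\sqrt{\log m}$, and so $\tilde\tau\ge1/(2K)$. Since $\E\|W^\top x\|^2=\E\|W^\top\mu\|^2+\tau^2\|W\|_F^2/d$, the matrix $W$ is also moderate for $\tilde x$. Let $\delta$ be the perturbation that Theorem~\ref{thm:step} provides for $\tilde x$.

Given $\mu$, the point $\tilde x+\nu\tilde\tau z'/\sqrt d$ has the same law as $x$. By Markov's inequality, $\E[|f(x)|\mid\mu]\le4B/\gamma$ except with probability $\gamma/4$. Hence, outside a set of centers of probability $\gamma/2$,
\[
\E[\varsigma f(\tilde x+\varsigma\delta)\mid\mu]\ge2B\qquad\text{for both }\varsigma\in\{\pm1\}.
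\]
Fix such a center and a sign, and let $Y=\varsigma f(\tilde x+\varsigma\delta)$. We have $|f(x')|\le K\sqrt{md}\,\|x'\|$ for all $x'$, so $\E Y^2\le m^4$. By Cauchy--Schwarz, $2B\le\E Y\le B+m^2\,\PP(Y\ge B)^{1/2}$. Thus $\PP(Y\ge B)\ge m^{-4}$, and the event
\begin{equation}\label{eq:success}
\{Y\ge B,\ \|\delta\|\le2\nu,\ \|z\|\le2\sqrt d\}
\end{equation}
has probability at least $m^{-4}-2m^{-20}-e^{-d/2}\ge m^{-5}$. On this event, $\|x-\tilde x\|\le\nu^2\le\nu$. Therefore the set
\[
S=\Big\{z:\ \max_{\cB_2(\mu+\tau z/\sqrt d,\,3\nu)}\varsigma f\ge B\Big\}
\]
has Gaussian measure at least $m^{-5}$.

Apply (F1) to $g(z)=\dist(z,S)$. The lower tail gives $\E g\le\sqrt{10\log m}$. The upper tail then gives $\PP(g>\log m)\le\gamma/4$. Moving $z$ by $\log m$ moves $x$ by at most $\nu$. So $\max_{\cB_2(x,4\nu)}\varsigma f\ge B$ with conditional probability at least $1-\gamma/4$. A union bound over the two signs and the excluded centers completes the proof, since $4\nu\le R$ for large $C$.
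\end{proof}

The last step has an algorithmic version. Given a membership oracle for a set of Gaussian measure $p$ in $\R^n$, \citet{beigi} map a standard Gaussian vector into the set in expected time $\mathrm{poly}(n/p)$, with expected squared displacement $O(\log(1/p))$. The internal randomness of our attack is a function of at most $d+2m$ standard Gaussians. An attacker who knows $\mu$ can therefore apply their algorithm to the event \eqref{eq:success}.

\subsection{The single step}

We work under the hypotheses of Theorem~\ref{thm:step}. Neurons with $w_s=0$ are omitted from all sums over $s$. Put
\[
v_s=\frac{w_s}{\|w_s\|},\qquad\alpha_s=\frac{a_s\tau\|w_s\|}{\sqrt d},\qquad b_s=\frac{\sqrt d\,v_s^\top\mu}{\tau},\qquad u_t=\pm\frac{w_{t,0}}{\sqrt d},\qquad\rho_{st}=\ip{v_s}{u_t},
\]
with signs chosen so that $\rho_{tt}\ge0$. Let $U=[u_1,\dots,u_m]$. Then
\[
F(z):=f(\mu+\tau z/\sqrt d)=\frac1{\sqrt m}\sum_s\alpha_s\sigma(v_s^\top z+b_s),\qquad\sum_s|\alpha_s|\le Km,\qquad|b_s|\le m.
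\]

Let $G$ be the set of exposed neurons with $\|w_t\|^2\le4K^2d/\eta$ and $\E(w_t^\top x)^2\le4K^2/\eta$. By Condition 2, each of these requirements excludes at most $\eta m/4$ neurons. Exposed neurons have $\|w_t\|\ge\eta\sqrt d$. Hence there is a constant $\Gamma=\Gamma(K,\eta,\gamma)\ge K$ such that $|G|\ge m/\Gamma$ and, for all $t\in G$ and $s\ne t$,
\begin{equation}\label{eq:good}
\frac1\Gamma\le|\alpha_t|\le\Gamma,\qquad\frac1\Gamma\le\rho_{tt}\le\Gamma,\qquad\dist(v_t,\R v_s)\ge\frac1\Gamma,\qquad\E b_t^2\le\frac{\gamma\Gamma^2}2.
\end{equation}
We use the parameters
\[
J=2\lceil30\log m\rceil,\quad q=\frac1{32\Gamma^4J},\quad\Lambda=\frac{200\,q\Gamma^2m}{d},\quad\omega=8\Gamma^2\sqrt{\log m},\quad\beta=\frac{\nu}{\sqrt{3\Lambda}}.
\]
Taking $c\le1/(8\Gamma^2)$ ensures that $\nu\omega\le1$.

\begin{lemma}\label{lem:select}
There is $A\subset G$ with $|A|\ge qm/(4\Gamma)$ and $\|U_A\|^2\le\Lambda$ such that
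\[
\Big\|\sum_{t\in A}k_tv_t\Big\|\ge\frac{\|k\|}{2\Gamma^2}\qquad\text{for all }k\in\R^A\text{ with at most }2J\text{ nonzero entries}.
\]
\end{lemma}

\begin{proof}
For $s\in G$, let $H_s$ consist of the $N$ indices $t\ne s$ with the largest $|\rho_{st}|$. Since $W_0$ is spread, $\sum_{t\in H_s}\rho_{st}^2\le\Gamma^2$. Hence $\rho_{st}^2\le\Gamma^2/N$ for $t\notin H_s\cup\{s\}$. Let $A_0$ contain each element of $G$ independently with probability $q$, and let
\[
A=\Big\{s\in A_0:\ \sum_{t\in H_s\cap A_0}\rho_{st}^2\le2q\Gamma^2\Big\}.
\]
As $s\notin H_s$, Markov's inequality gives $\PP(s\in A)\ge q/2$. Also $\E|A|^2\le\E|A_0|^2\le2(q|G|)^2$. By the Paley--Zygmund inequality, $|A|\ge q|G|/4$ with probability at least $1/32$. By (F2) and Condition 1,
\[
\E\|U_{A_0}\|^2\le2q\Gamma^2m/d+\Gamma^2\log d\le3q\Gamma^2m/d.
\]
So $\|U_A\|^2>\Lambda$ with probability at most $3/200<1/32$. Fix an outcome that satisfies both bounds.

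Let $k$ have support $S\subset A$ with $|S|\le2J$. Since $J^2/N=o(1)$,
\[
\sum_{s,t\in S,\ s\ne t}\rho_{st}^2\le2J\Big(2q\Gamma^2+\frac{2J\Gamma^2}N\Big)\le\frac1{4\Gamma^2}.
\]
Consequently $\ip{\sum k_sv_s}{\sum k_tu_t}\ge(\frac1\Gamma-\frac1{2\Gamma})\|k\|^2$. The claim follows because $\|\sum k_tu_t\|\le\Gamma\|k\|$.
\end{proof}

We can now define the attack. Let $r_t$, $t\in A$, be the lengths of independent standard Gaussian vectors in $\R^2$, so that $\E r_t=\sqrt{\pi/2}$. Independently, let $\zeta\sim\cN(0,\Sigma)$, where
\begin{equation}\label{eq:sigma}
\Sigma=\nu^2I_d-\beta^2U_AU_A^\top\ \succeq\ \tfrac23\nu^2I_d\ \succeq\ 2\beta^2U_AU_A^\top.
\end{equation}
Define $\theta=(\theta_t)_{t\in A}$ and $\Delta$ by \eqref{eq:attack}, and let $\delta=\tau\Delta/\sqrt d$. Since $\theta_t=\omega\sqrt d\,v_t^\top x/\tau$, this has the form stated in Theorem~\ref{thm:step}. From now on we condition on $\mu$. Let
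\[
\bar\Delta=\E[\Delta\mid z]=\beta\sqrt{\pi/2}\sum_{t\in A}a_t\sin(\theta_t)u_t.
\]

We compare $\theta$ with a uniform point $\vartheta$ of the torus $[0,2\pi)^A$. The variables $r_t\sin\vartheta_t$ are independent standard Gaussians. So replacing $\theta$ by $\vartheta$ turns $\Delta$ into a $\cN(0,\nu^2I_d)$ vector. For a function $P$ on the torus, write $\widehat P(k)=\E[P(\vartheta)e^{-ik^\top\vartheta}]$ for $k\in\mathbb Z^A$. A trigonometric polynomial has degree at most $J$ if $\widehat P(k)=0$ whenever $\|k\|_1>J$.

\begin{lemma}\label{lem:pack}
If $P$ has degree at most $J$, then for every $\xi\in\R^d$,
\[
\big|\E[e^{i\xi^\top z}P(\theta)]\big|\le2\max_k|\widehat P(k)|.
\]
In particular, if $P\ge0$ then $\E P(\theta)\le2\,\E P(\vartheta)$.
\end{lemma}

\begin{proof}
Let $y_k=\xi+\omega\sum_tk_tv_t$, so that $|\E e^{i\xi^\top z+ik^\top\theta}|=e^{-\|y_k\|^2/2}$. Let $k^*$ minimize $\|y_k\|$ over the integer vectors with $\|k\|_1\le J$. For any such $k$, Lemma~\ref{lem:select} gives
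\[
\|y_k\|\ge\tfrac12\|y_k-y_{k^*}\|\ge\frac{\omega}{4\Gamma^2}\|k-k^*\|=2\sqrt{\log m}\,\|k-k^*\|.
\]
Therefore
\[
\sum_{\|k\|_1\le J}e^{-\|y_k\|^2/2}\le\Big(\sum_{j\in\mathbb Z}m^{-2j^2}\Big)^m\le(1+3m^{-2})^m\le2.
\]
This proves the first claim. For the second, take $\xi=0$ and use $|\widehat P(k)|\le\widehat P(0)$.
\end{proof}

The next lemma is the key estimate. It linearizes the attack with an error proportional to $\beta^2$, which is much smaller than $\nu^2$.

\begin{lemma}\label{lem:char}
For every $\xi\in\R^d$,
\[
\Big|\E e^{i\xi^\top(z+\Delta)}-\E\big[e^{i\xi^\top(z+\nu z')}(1+i\xi^\top\bar\Delta)\big]\Big|\le4\Gamma^2\beta^2\|\xi\|^2e^{-\nu^2\|\xi\|^2/3}+4m^{-20}.
\]
\end{lemma}

\begin{proof}
Let $h_t=\beta a_t\xi^\top u_t$, $X=\sum_th_tr_t\sin\vartheta_t$ and $D=e^{-\xi^\top\Sigma\xi/2}$. By \eqref{eq:sigma},
\[
De^{-\|h\|^2/2}=e^{-\nu^2\|\xi\|^2/2},\qquad D\le e^{-\nu^2\|\xi\|^2/3},\qquad D\le e^{-\|h\|^2}.
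\]
Define four functions of $\vartheta$, where $\E_r$ averages over the amplitudes:
\[
\Psi=\E_re^{iX},\quad T=e^{-\|h\|^2/2}(1+i\,\E_rX),\quad P=\E_r\sum_{j<J}\frac{(iX)^j}{j!},\quad Q=\frac{\E_rX^J}{J!}.
\]
The quantity to be bounded is $D\,|\E[e^{i\xi^\top z}(\Psi-T)(\theta)]|$. The functions $T,P,Q$ have degree at most $J$. Since $J$ is even, Taylor's theorem gives $|\Psi-P|\le Q$, and hence $|\widehat\Psi(k)-\widehat P(k)|\le\widehat Q(0)$ for all $k$. Apply Lemma~\ref{lem:pack} to $Q$ and to $P-T$:
\begin{equation}\label{eq:split}
\big|\E[e^{i\xi^\top z}(\Psi-T)(\theta)]\big|\le4\widehat Q(0)+2\sup_k|\widehat\Psi(k)-\widehat T(k)|.
\end{equation}
For uniform $\vartheta$ we have $X\sim\cN(0,\|h\|^2)$. Thus
\[
\widehat Q(0)=\frac{\|h\|^J}{2^{J/2}(J/2)!}\le2^{-J/2}e^{\|h\|^2},\qquad\text{so}\qquad D\,\widehat Q(0)\le m^{-20}.
\]

For the second term, $\widehat\Psi(k)=\prod_tc_{k_t}(h_t)$, where $c_j(\lambda)=\E e^{i\lambda r_t\sin\vartheta_t-ij\vartheta_t}$. We have $|c_j|\le1$ and $c_0(\lambda)=e^{-\lambda^2/2}$. The inequalities $|e^{iy}-1|\le|y|$ and $|e^{iy}-1-iy|\le y^2/2$ give
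\[
|c_j(\lambda)|\le|\lambda|\ \ (j\ne0),\qquad\big|c_{\pm1}(\lambda)\mp\sqrt{\pi/8}\,\lambda\big|\le\frac{\lambda^2}2,\qquad|c_j(\lambda)|\le\frac{\lambda^2}2\ \ (|j|\ge2).
\]
There are three cases.
\begin{itemize}
\item If $k=0$, then $\widehat\Psi(k)=\widehat T(k)$.
\item If the only nonzero entry of $k$ is $k_t=\pm1$, then $\widehat T(k)=\pm\sqrt{\pi/8}\,h_te^{-\|h\|^2/2}$. The difference is at most $h_t^2/2+|h_t|(1-e^{-h_t^2/2})\le2h_t^2$.
\item Otherwise $\widehat T(k)=0$, and $k$ has two nonzero entries or an entry of modulus at least $2$. Either way, $|\widehat\Psi(k)|\le\|h\|_\infty^2$.
\end{itemize}
So the supremum in \eqref{eq:split} is at most $2\|h\|_\infty^2\le2\Gamma^2\beta^2\|\xi\|^2$. Multiplying \eqref{eq:split} by $D$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:size}
$\E\|\Delta\|^2\le2\nu^2d$ and $\PP(\|\Delta\|>2\nu\sqrt d)\le2m^{-20}$.
\end{lemma}

\begin{proof}
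For even $j\le J$, the average of $\|\Delta\|^j$ over $r$ and $\zeta$ is a nonnegative trigonometric polynomial in $\theta$ of degree at most $J$. Lemma~\ref{lem:pack} gives $\E\|\Delta\|^j\le2\nu^j\E\|z\|^j$. The case $j=2$ is the first claim. For the second, take $j=J$ and use $\E\|z\|^J\le(d+J)^{J/2}\le(2d)^{J/2}$ with Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:neuron}
Let $v$ be any unit vector and let $|b|\le m$. Put $p=v^\top(z+\Delta)+b$ and $p'=v^\top(z+\nu z')+b$. Then
\[
\big|\E\big[\sigma(p)-\sigma(p')-\sigma'(p')\,v^\top\bar\Delta\big]\big|=O(\beta^2/\nu+m^{-8}).
\]
\end{lemma}

\begin{proof}
For Lipschitz $g$, let $\cE(g)=\E[g(p)-g(p')-g'(p')v^\top\bar\Delta]$. This functional vanishes on affine functions. Gaussian integration by parts in $z'$ gives
\[
\E[g'(p')\,v^\top\bar\Delta]=\nu^{-1}\E[g(p')\,(v^\top z')\,v^\top\bar\Delta].
\]
Let $g_\lambda(y)=1-\cos(\lambda y)\ge0$, so that $\sigma(y)=\frac y2+\frac1\pi\int_0^\infty g_\lambda(y)\lambda^{-2}\,d\lambda$. By the last display and Fubini's theorem,
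\[
\cE(\sigma)=\frac1\pi\int_0^\infty\cE(g_\lambda)\,\lambda^{-2}\,d\lambda.
\]
Apply Lemma~\ref{lem:char} with $\xi=\lambda v$, multiply by $e^{i\lambda b}$ and take real parts. This gives
\[
|\cE(g_\lambda)|\le4\Gamma^2\beta^2\lambda^2e^{-\nu^2\lambda^2/3}+4m^{-20}.
\]
So the range $\lambda\ge m^{-10}$ contributes $O(\beta^2/\nu+m^{-10})$. For smaller $\lambda$, use $g_\lambda(y)\le\lambda^2y^2/2$ and $|g_\lambda'(y)|\le\lambda^2|y|$. By Lemma~\ref{lem:size}, the second moments of $p$, $p'$ and $v^\top\bar\Delta$ are $O(m^2)$. Hence $|\cE(g_\lambda)|=O(\lambda^2m^2)$, and this range contributes $O(m^{-8})$.
\end{proof}

It remains to compute the first-order term. For $t\in A$, let
\[
I_{st}=\E\big[\sigma'\big(v_s^\top(z+\nu z')+b_s\big)\sin\theta_t\big].
\]

\begin{lemma}\label{lem:kink}
We have $|I_{st}|\le m^{-32}$ for $s\ne t$, and $\omega I_{tt}\ge\frac12\varphi(b_t)-3/\omega$.
\end{lemma}

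\begin{proof}
Let $s\ne t$. Given $v_s^\top z$ and $z'$, the phase $\theta_t$ is Gaussian. By \eqref{eq:good}, its variance is $\omega^2\dist(v_t,\R v_s)^2\ge64\log m$. So the conditional mean of $\sin\theta_t$ is at most $m^{-32}$ in absolute value.

On the diagonal, $I_{tt}=\int\Phi(y/\nu)\varphi(y-b_t)\sin(\omega y)\,dy$. Integrating by parts, with $g\sim\cN(0,1)$,
\[
\omega I_{tt}=\E[\varphi(\nu g-b_t)\cos(\omega\nu g)]+\int\Phi(y/\nu)\varphi'(y-b_t)\cos(\omega y)\,dy.
\]
Since $\varphi$ is $1$-Lipschitz and $\nu\omega\le1$, the first term is at least $\varphi(b_t)e^{-\omega^2\nu^2/2}-\nu\ge\frac12\varphi(b_t)-1/\omega$. The function $\Phi(y/\nu)\varphi'(y-b_t)$ has total variation at most $\|\varphi'\|_\infty+\int|\varphi''|\le2$. Another integration by parts bounds the second term by $2/\omega$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Part (i) follows from Lemma~\ref{lem:size}. For (ii), apply Lemma~\ref{lem:neuron} to every neuron and sum:
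\[
\E F(z+\Delta)-\E F(z+\nu z')=\frac{\beta\sqrt{\pi/2}}{\sqrt m}\sum_s\sum_{t\in A}\alpha_sa_t\rho_{st}I_{st}+O\Big(\frac{\sqrt m\,\beta^2}\nu+m^{-7}\Big).
\]
By Lemma~\ref{lem:kink}, the terms with $s\ne t$ contribute $O(m^{-30})$.

The set $A$ does not depend on $\mu$, and $\PP(|b_t|>\Gamma)\le\gamma/2$ by \eqref{eq:good}. So with probability at least $1-\gamma$ over $\mu$, at least half of the $t\in A$ have $|b_t|\le\Gamma$. For these centers, since $\alpha_ta_t=|\alpha_t|$,
\[
\sum_{t\in A}|\alpha_t|\rho_{tt}I_{tt}\ge\frac{|A|}\omega\Big(\frac{\varphi(\Gamma)}{4\Gamma^2}-\frac{3\Gamma^2}\omega\Big)\ge\frac{\varphi(\Gamma)}{8\Gamma^2}\cdot\frac{|A|}{\omega}.
\]
Recall that $\beta\asymp\nu\sqrt{d\log m/m}$, $|A|\gtrsim m/\log m$ and $\omega\asymp\sqrt{\log m}$. The diagonal therefore contributes at least a constant times $\nu\sqrt d/\log m$. Since $\nu\ge d^{-1/2}$, all other terms total $O(\nu d\log m/\sqrt m)$. The ratio of this error to the diagonal is $O(\sqrt{d/m}\,\log^2m)$, which is $o(1)$ by Condition 1. This proves (ii) for $\varsigma=1$.

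For $\varsigma=-1$, replace $a$ by $-a$. This leaves $A$ and the good centers unchanged, replaces $f$ by $-f$, and replaces the conditional law of $\Delta$ given $z$ by that of $-\Delta$.
\end{proof}

\subsection{The corollaries}

\begin{lemma}\label{lem:init}
Under Condition 1, with probability at least $1-e^{-\sqrt d}$ the Gaussian matrix $W_0$ satisfies $\|W_0\|\le3\sqrt m$, $\|W_0\|_F^2\ge(1-d^{-0.01})md$, and $\|W_{0,S}\|\le(1+2d^{-0.01})\sqrt d$ for all $|S|\le N$.
\end{lemma}

\begin{proof}
All three bounds follow from (F1). For the last, take $t=d^{0.49}\ge\sqrt N$. Each set of size $N$ fails with probability at most $\exp(-d^{0.98}/2)$, and there are at most $m^N\le\exp(2d^{11/12})$ such sets.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Work on the event of Lemma~\ref{lem:init}. We show that Condition 4 holds with $\eta=\epsilon/10$. Here let $u_s=w_{s,0}/\sqrt d$, $\bar w_s=w_s/\sqrt d$ and $v_s=w_s/\|w_s\|$, with $v_s=0$ if $w_s=0$. Define
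\[
E_s=\|u_s\|^2-\|u_s-\bar w_s\|^2=2\ip{u_s}{\bar w_s}-\|\bar w_s\|^2.
\]
The bound on $\|W-W_0\|_F$ gives $\sum_sE_s\ge(\frac12+\frac\epsilon2-o(1))m$.

Every neuron has $E_s\le\ip{u_s}{v_s}^2\le1+o(1)$. A neuron that does not remember $W_0$ has $E_s\le2\eta$. If $s$ has a twin, choose one and call it $t(s)$. Then $\bar w_s$ is a multiple of $v_{t(s)}$ plus an orthogonal vector of length less than $\eta$. Hence $E_s\le\ip{u_s}{v_{t(s)}}^2+3\eta$. Averaging the two bounds gives
\[
E_s\le\tfrac12\big(\ip{u_s}{v_s}^2+\ip{u_s}{v_{t(s)}}^2\big)+2\eta.
\]
Let $S_t=\{t\}\cup\{s:t(s)=t\}$, so that $\sum_t|S_t|\le2m$. Cutting each $S_t$ into blocks of size at most $N$, we get
\[
\sum_t\sum_{s\in S_t}\ip{u_s}{v_t}^2\le(1+o(1))\sum_t\Big(1+\frac{|S_t|}N\Big)=(1+o(1))m.
\]
If fewer than $\eta m$ neurons were exposed, these bounds would give $\sum_sE_s\le(\frac12+3\eta+o(1))m$. This contradicts the lower bound.
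\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:point}]
Suppose that the inequality fails. Apply Theorem~\ref{thm:main} with the fixed center $\mu=x$, with $\tau=R/3$ and $\gamma=1/2$, with $\max\{2K,3/R\}$ in place of $K$, and with $B=\sqrt d/(C\log^{3/2}m)\ge1$. With probability at least $1/2$, the network takes both signs within distance $1/\sqrt{\log m}\le R/3$ of $x+\tau z/\sqrt d$. With probability $1-o(1)$, that point is within $2R/3$ of $x$. So $f$ changes sign on $\cB_2(x,R)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:volume}]
Let $\eta$ be small in terms of $K$ and $M$, and take $C$ at least as large as the constant of Theorem~\ref{thm:main}. We split $\cR$ according to the set $I$ of neurons without a twin.

Suppose that $|I|<m/2$, and choose a twin $t(s)$ for each $s\notin I$. Color the neurons red or blue at random, and let $T$ consist of the red $s\notin I$ for which $t(s)$ is blue. Some coloring gives $|T|\ge m/8$, and no $t(s)$ with $s\in T$ lies in $T$. There are at most $(2m)^m$ choices for $T$ and $t|_T$. Fix one, let $W$ be Gaussian, and condition on the columns outside $T$. The variables $\dist(w_s,\R w_{t(s)})^2$, $s\in T$, are then independent with law $\chi^2_{d-1}$. By (F1), this part of $\cR$ has measure at most $(2m)^m(2\eta)^{(d-1)m/8}$.

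Now fix $I$ with $|I|\ge m/2$. Let $\cK$ be the closed convex hull of the matrices $W_I$, for those $W\in\cR$ whose set of twinless neurons is $I$. We may assume that it is nonempty. The set $\cK$ does not depend on $W_0$. If $W_0$ is $3$-spread, Theorem~\ref{thm:main} shows that, for each such $W$, fewer than $\eta m$ neurons of $I$ remember $W_0$. By Cauchy--Schwarz,
\[
\sum_{s\in I}\ip{w_s}{w_{s,0}}\le\eta md+3\sqrt d\cdot\sqrt{\eta m}\cdot K\sqrt{md}\le4K\sqrt\eta\,md.
\]
For any $W_0$ the sum is at most $K\sqrt{md}\,\|W_0\|_F$. Averaging over Gaussian $W_0$ and using Lemma~\ref{lem:init} gives $w(\cK)\le5K\sqrt\eta\,md$. By (F3) with $n=|I|d\ge md/2$, the measure of $\cK$ is at most $(20K\sqrt\eta)^{md/2}$.

There are at most $2^m$ sets $I$, and $\log(2m)\le d$. For small enough $\eta$, the total is at most $e^{-Mmd}$.
\end{proof}

\subsection{The constructions}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
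Both constructions start from a base matrix $\bar W=[\bar w_1,\dots,\bar w_m]$. In (ii), $\bar W=W_0$. In (i), form as many pairs of neurons with opposite signs as possible, using only $a$. Replace both vectors of each pair by their average, and leave the unpaired neurons alone. Averaging is an orthogonal projection, so in both cases $\|\bar W\|\le\|W_0\|\le3\sqrt m$ with probability $1-o(1)$. For $0<H\le\sqrt d$, let
\[
w_s=\bar w_s+a_sHe/\sqrt m.
\]
Then $\|W\|\le4\sqrt m$, so $W$ is $6$-moderate.

Write $\bar f=f(\cdot\,;a,\bar W)$. Since $\sigma$ is nondecreasing and $1$-Lipschitz,
\[
f(x)=\bar f(x)+H\chi(x)\,e^\top x,\qquad\frac1m\big|\{s:a_se^\top x>0,\ \bar w_s^\top x\ge0\}\big|\le\chi(x)\le1.
\]
Each sign is carried by $(\frac12-o(1))m$ or more neurons, and among the neurons of one sign the directions of the $\bar w_s$ are independent and uniform. Half-spaces through the origin have VC dimension $d=o(m)$. By uniform convergence \citep[Section 8.3]{vershynin}, with probability $1-o(1)$ we have $\chi(x)\ge1/5$ whenever $e^\top x\ne0$.

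Except with probability $e^{-cd}$, a sample satisfies $\|x\|\le3$ and $y\,e^\top x\ge3\kappa/4$. For such samples,
\begin{equation}\label{eq:margin}
yf(x')\ge H\kappa/10-|\bar f(x')|\qquad\text{for all }x'\in\cB_2(x,\kappa/4).
\end{equation}

(i) The pairs cancel in $\bar f$. With probability at least $1-\gamma/2$ there are $n\le\sqrt{2m/\gamma}$ unpaired neurons. By (F1) and $m\ge d^2$, outside a further event of probability $o(1)$,
\[
|\bar f(x')|\le\sqrt{n/m}\,(\sqrt n+2\sqrt d)\,\|x'\|\le C_1\|x'\|\qquad\text{for all }x',
\]
where $C_1$ depends only on $\gamma$. Take $H=50C_1/\kappa$. Then the right side of \eqref{eq:margin} is positive, and $\E|f(x)|=O(1)$. For a paired neuron, $\bar w_s-w_{s,0}\sim\cN(0,I_d/2)$. Since $\log m=o(d)$, with probability $1-o(1)$ every neuron has moved by at most $(1+o(1))\sqrt{d/2}$.

(ii) Take $H=B/4$ and $R=cB/\sqrt d$ with $c\le\kappa/4$. For fixed $x$, the contraction inequality for the signs $a$ gives
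\[
\E\sup_{\|\delta\|\le R}|\bar f(x+\delta)-\bar f(x)|\le2R\,\E\Big\|\frac1{\sqrt m}\sum_sa_sw_{s,0}\Big\|\le2R\sqrt d.
\]
Averaging also over $x$, we have $\E\bar f(x)^2=\E\|x\|^2/2\le1$. So the random variable $Z=\E_x\sup_{\cB_2(x,R)}|\bar f|$ has mean at most $1+2cB$. For small $c$ and large $C$, Markov's inequality gives $Z\le\gamma\kappa B/80$ with probability at least $1-\gamma/2$. In that case $\E|f(x)|\le Z+2H\le B$. By Markov's inequality over $x$, the supremum is smaller than $H\kappa/10=\kappa B/40$ except with probability $\gamma/2$. Now \eqref{eq:margin} gives $L_R\le\gamma/2+e^{-cd}\le\gamma$.
\end{proof}

\end{document}
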